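# How Many Stages Can Be to Blame? A Budget for Accountability Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Accountability attribution holds a training stage responsible for a prediction to the extent that skipping the stage would have changed it. Nothing in this definition prevents every stage of a long run from being fully responsible for the same prediction. We ask how many can be. For logistic regression trained with momentum, weight decay and a decreasing learning rate, we prove that the sum of the squared effects of disjoint stages is bounded independently of the number of stages, the training horizon and the dimension. For stages of length $T$ whose examples are not confidently misclassified, this *blame budget* is $e^{\Theta(T)}$. For least squares it is polynomial, and we determine it exactly. For general smooth convex losses it is infinite. First-order attribution scores have a budget of only $O(T)$. Their total error over all short stages is small however long training lasts, but they can miss exponentially many long stages that each decide the prediction.

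## 1 Introduction

A model that is maintained over time passes through many data deliveries, fine-tuning rounds and patches. Zhang et al. (2025) measure the accountability of such a stage by the change in a final prediction when its updates are skipped. They estimate this effect with a first-order quantity, the AA-Score. These effects are not shares of a fixed total: two stages can both be indispensable, and so can a thousand. If arbitrarily many stages can be indispensable for one error, then even a perfect audit may fail to narrow the search.

We pose the **blame budget problem**: how large can the total squared effect of disjoint stages on one prediction be? Three lines of work come close to it. First, algorithmic stability bounds each effect by the stage length $T$, which gives $O(NT^2)$ for $N$ stages. Second, error analyses of first-order attribution treat one deletion at a time, and their bounds grow with the horizon. Third, telescoping arguments control all single-step deletions together when the dynamics are linear. They rely on all counterfactual runs having the same curvature. Under the logistic loss, curvatures can differ between runs by a factor exponential in $T$.

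Our contributions are as follows:

- We prove a **budget independent of the horizon, dimension and number of stages** for the true effects under the logistic loss. The data and their order are arbitrary, and strong convexity is not needed.
- We show that its **exponential growth in the stage length is sharp**.
- We bound the **total error of the AA-Score** over all short stages, and show that it can miss every one of exponentially many decisive long stages.
- We find the **exact budget for least squares**, and show that smoothness and convexity alone give no budget.

## 2 Related Work

**Responsibility and sensitivity.** Chockler and Halpern (2004) give full responsibility to every cause whose removal alone changes the outcome, so responsibilities need not sum to one. Counting disjoint sets of inputs that each flip an outcome is the idea of block sensitivity (Nisan, 1991). We bound this count for training runs when the sets have bounded length.

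**Trajectory-based attribution.** The AA-Score builds on SGD-influence (Hara et al., 2019). The error bound of Zhang et al. (2025) concerns one stage and grows with the remaining horizon, even for nonexpansive updates. Deng et al. (2026) identify the learning rate and the horizon as the factors governing the Taylor error in deep models. Gunn (2026) predicts deletions under an assumed bound on the Frobenius norms of Taylor coefficients, which at first order is a budget for linearized effects. We prove a budget for the finite effects themselves.

**Stability and energy methods.** Bounds for individual perturbations are due to Hardt et al. (2016) and, with momentum, to Lei et al. (2026), among others. The closest joint bound we know is Lemma 3.6 of Dereziński and Dong (2026). For a product $W$ of positive semidefinite contractions, its leave-one-out products $O_t$, and symmetric $X$, they prove $\|\sum_t(O_tXO_t^\top-WXW^\top)\|\le3\|X\|$. We treat whole stages and nonlinear updates.

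Our linear estimates use the energy method of Hassibi et al. (1996) and Hu and Lessard (2017), with a shifted momentum iterate as in Ghadimi et al. (2015). The use of $|\ell'''|\le\ell''$ follows Bach (2010). The new ingredient is the construction in Appendices A.4 and A.5, which controls all the nonlinear counterfactuals together.

## 3 Preliminaries

### 3.1 Optimization Dynamics

We train a binary linear head. Labels are absorbed into the features, so an example is a vector $a\in\mathbb R^p$ with $\|a\|\le1$. Its loss is $\ell(a^\top\theta)$, where $\ell(m)=\log(1+e^{-m})$. Given arbitrary batches $\mathcal B_0,\dots,\mathcal B_{K-1}$, any $\theta_0$, and $v_0=0$, set

$$g_t(\theta)=\frac1{|\mathcal B_t|}\sum_{a\in\mathcal B_t}\ell'(a^\top\theta)a+\lambda\theta,\qquad v_{t+1}=\mu v_t+g_t(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_tv_{t+1}.$$

Here $\mu\in[0,1)$, $\lambda\in[0,1]$, and $\eta_0\ge\eta_1\ge\dots>0$. Each $g_t$ is Lipschitz with constant $\beta=\frac14+\lambda$.

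### 3.2 Stage Effects and Their Estimates

We follow the definitions of Zhang et al. (2025). A **stage** is any set $S$ of steps, not necessarily consecutive. Its counterfactual run $(\tilde\theta_t,\tilde v_t)$ leaves both parameters and velocity unchanged at the steps in $S$, and executes the other steps as usual.

Let $\gamma(\theta)=-\ell(a_\star^\top\theta)$ be the log-likelihood of a test example with $\|a_\star\|\le1$. The **effect** and the **AA-Score** of $S$ are

$$\tau_S=\gamma(\theta_K)-\gamma(\tilde\theta_K),\qquad 
\hat\tau_S=\nabla\gamma(\theta_K)^\top\Big[\sum_{t\in S}M_{K-1}\cdots M_{t+1}(\xi_{t+1}-\xi_t)\Big]_\theta .$$

Here $\xi_t=(\theta_t,v_t)$, $M_t$ is the Jacobian of step $t$ on the observed run, and $[\cdot]_\theta$ selects the parameter block.

## 4 A Budget for Accountability

### 4.1 Problem Formalization: The Total Effect of Disjoint Stages

The **length** and the **area** of a stage are

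$$T_S=\sum_{t\in S}\eta_t,\qquad A_S=\sum_{t\in S}\eta_t\chi_t,\qquad\text{where}\quad \chi_t=\frac1{|\mathcal B_t|}\sum_{a\in\mathcal B_t}e^{-a^\top\theta_t}+\lambda\|\theta_t\|^2 .$$

Both are read from the observed run. The quantity $e^{-m}=\ell'(m)^2/\ell''(m)$ is the odds that the model gives against the correct label. For example, if $\lambda=0$ and every label in the stage receives probability at least $1\%$, then $A_S\le99T_S$.

**Definition 4.1.** The **blame budget** at $(T,A)$ is the supremum of $\sum_j\tau_{S_j}^2$ over training runs, test examples, and families of pairwise disjoint stages with $T_{S_j}\le T$ and $A_{S_j}\le A$.

We consider runs that satisfy the following condition.

**Assumption 4.2.** For some $\sigma\in(0,1)$ and $G<\infty$,

$$\eta_0\beta\le(1-\sigma)\frac{2(1-\mu)^2}{1+\mu},\qquad \|g_t(\theta_t)\|\le G\quad\text{for all }t.$$

Without momentum, the first condition is the usual $\eta_0\beta<2$. Without weight decay, the second holds with $G=1$. Throughout, $C$ denotes a constant that depends only on $\mu,\sigma,G$ and may change between occurrences.

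### 4.2 Bounding the Budget

**Theorem 4.3 (Blame budget).** *Under Assumption 4.2, let $S_1,\dots,S_N$ be pairwise disjoint stages of length at most $T$ and area at most $A$. Then*

$$\text{(a)}\quad\sum_{j=1}^N\tau_{S_j}^2\le C(A+T)e^{CT},\qquad\qquad \text{(b)}\quad\sum_{j=1}^N\hat\tau_{S_j}^2\le C(A+T).$$

*If $T\le1$, then also*

$$\text{(c)}\quad\sum_{j=1}^N(\tau_{S_j}-\hat\tau_{S_j})^2\le CT^2(A+T+\mu).$$

The proof is in Appendix A. None of the bounds involves $N$, $K$ or $p$. By (a), at most $C(A+T)e^{CT}/\varepsilon^2$ stages can have an effect of size $\varepsilon$ on a given prediction, and the average absolute effect is $O(N^{-1/2})$. This holds even if no stage is forgotten. Every stage may leave a parameter displacement of order $T$, but only boundedly many displacements can align with one direction.

Part (c) shows that Taylor errors accumulate neither over time nor across stages. For plain SGD with step size $\eta\le1$ and bounded $\chi_t$, the whole vector of $K$ single-step scores has Euclidean error $O(\eta^{3/2})$.

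The proof starts from a linear model of all the counterfactual runs and restores their nonlinear terms level by level. A term is restored only after earlier levels have shown a sufficiently large change in its example's margin. Few stages can meet this condition at the same example, so each level multiplies the bound by a constant. An energy argument shows that $O(1+T)$ levels suffice.

### 4.3 Sharpness of the Budget

**Theorem 4.4 (Exponentially many decisive stages).** *For every integer $T\ge256$ there is a run with $\eta_t=1$, $\mu=\lambda=0$, $\theta_0=0$ and batch size one, together with a correctly classified test example, with the following property. The run contains $\lfloor e^{T/16}\rfloor$ disjoint stages, each of $T$ consecutive steps and area at most $2T$. Skipping any one of them causes the test example to be misclassified, and each satisfies*

$$\tau_S\ge T/128,\qquad|\hat\tau_S|\le Te^{-T/16}.$$

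Thus, at area $2T$, both the budget and the largest possible number of stages with effect at least one are $e^{\Theta(T)}$. Section 5 describes the run, and Appendix B gives the proof.

### 4.4 The Budget for Least Squares

The exponential comes from the varying curvature of the logistic loss. To compare, take batch losses $\frac12\|X_t\theta-b_t\|^2$ with $\mu=\lambda=0$ and $\eta_t\|X_t\|^2\le1$. Let $\gamma(\theta)=a_\star^\top\theta$. The corresponding area is $A_S=\sum_{t\in S}\eta_t\|X_t\theta_t-b_t\|^2$.

**Theorem 4.5 (Exact budget).** *Pairwise disjoint stages of at most $n$ steps and area at most $A$ satisfy*

$$\sum_j\tau_{S_j}^2\le\frac{A}{4\sin^2\frac{\pi}{4n+2}} .$$

*The constant is optimal for every $n$, already in dimension two.*

The proof is in Appendix C. At unit step size and area $\Theta(T)$, this budget is $\Theta(T^3)$.

## 5 Worst-Case Training Runs

We use exact constructions in place of experiments. All have unit steps, batch size one and $\mu=\lambda=0$. The parameter is $w=(w_0,\dots,w_N)$ and starts at zero. For convenience, an example may carry a fixed offset $o$, so that its margin is $a^\top w+o$. Appendix B removes the offsets and verifies the claims.

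**Many stages decide one prediction.** Let $N=\lfloor e^{T/16}\rfloor$. Stage $j$ has $T$ steps with feature $\mathbf e_j/2$ and offsets that make the observed margins zero. After all the stages come $N$ checking blocks. Block $j$ repeats the feature $(\mathbf e_0+\mathbf e_j)/2$, with offset zero, $N$ times. The test margin is $T/64-w_0/2$.

On the observed run the checking examples are so easy that they hardly change the model. If stage $j$ is skipped, block $j$ is no longer easy, and learning it moves the shared coordinate $w_0$.

**Smoothness and convexity do not suffice.** Replace the training loss by the convex function with $\ell'(0)=-\frac12$ and $\ell''(m)=\frac14(1-|m|/4)_+$. Its second derivative is Lipschitz and its updates are nonexpansive, as required by the error bound of Zhang et al. (2025). With this loss, the same design gives arbitrarily many stages of 40 steps and area at most 80, each of which flips one prediction.

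**The area cannot be dropped.** Under the logistic loss, arbitrarily many single steps on confidently misclassified examples can each flip one prediction.

## 6 Discussion and Limitations

The granularity of the stages determines what an audit can establish. For short stages, first-order scores approximate all the effects together. For long stages, the budgets of the true effects and of the scores are exponentially far apart, so small scores cannot clear a stage.

Our upper bound covers binary linear heads on fixed features. It does not cover softmax heads, learned representations or adaptive optimizers. We have not matched the constants in the two exponents or optimized the dependence on momentum. The lower bound is a worst case, and its dimension grows with the number of stages.

## 7 Conclusion

Only boundedly many stages of bounded length and area can be responsible for one prediction of a logistic model. The bound depends on neither the duration of training nor the size of the model, and its growth in the stage length is exponential.

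## Impact Statement

These results help to calibrate audits of training pipelines. They also caution against reading a stage effect as exclusive fault, since very many stages can each be necessary for the same outcome.

## A Proof of Theorem 4.3

Write $g_t=g_t(\theta_t)$ and $c_0=\sigma/2$.

### A.1 An Energy Inequality

Extend the schedule by $\eta_t=\eta_{K-1}$ for $t\ge K$, and put $\alpha_t=\sum_{i\ge0}\mu^i\eta_{t+i}$. This sequence is nonincreasing and satisfies

$$\alpha_t=\eta_t+\mu\alpha_{t+1},\qquad \alpha_t\le\frac{\eta_t}{1-\mu},\qquad \alpha_t\beta\frac{1+\mu}{1-\mu}\le2(1-\sigma).$$

In particular, $\alpha_t\le8$.

Record a state at time $t$ as $X=(\zeta,v)$, where $\zeta=\theta-\mu\alpha_tv$. A step with gradient $g$ is then the map

$$(\zeta,v)\mapsto(\zeta-\alpha_tg,\ \mu v+g).$$

For a state at time $t$, write $\theta(X)=\zeta+\mu\alpha_tv$ and use the seminorm $\|X\|^2=\|\zeta\|^2+\mu\alpha_t^2\|v\|^2$. It is nonincreasing in $t$ for fixed $(\zeta,v)$, and $\|\theta(X)\|\le\sqrt2\|X\|$.

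We split step $t$ into **terms** $s$, written $s\sim t$.

- Each example $a_s\in\mathcal B_t$ gives a data term. With $m_s=a_s^\top\theta_t$, set $h_s=\alpha_t\ell''(m_s)/|\mathcal B_t|$ and $n_s=\ell'(m_s)/\ell''(m_s)$.
- Each coordinate vector $a_s$ gives a weight decay term, with $h_s=\alpha_t\lambda$ and $n_s=a_s^\top\theta_t$.

Then

$$\sum_{s\sim t}h_sn_sa_s=\alpha_tg_t,\qquad\sum_{s\sim t}h_sa_sa_s^\top=\alpha_t\nabla g_t(\theta_t),\qquad\sum_{s\sim t}h_sn_s^2=\alpha_t\chi_t.\tag{1}$$

**Lemma A.1.** *Let $X_0=0$. Obtain $X_{t+1}$ from $X_t$ by a step with gradient $\alpha_t^{-1}\sum_{s\sim t}h_sq_sa_s$, followed by adding a kick $(0,u_t)$ and a jump $\pi_t$. Put $x_s=a_s^\top\theta(X_t)$ for $s\sim t$. Suppose that $\bar\rho_s>0$ and $d_s,b_s\ge0$ satisfy*

$$\sum_{s\sim t}h_s\bar\rho_sa_sa_s^\top\preceq\alpha_t\beta I,\qquad \Delta_s:=h_s\Big[q_sx_s-(1-c_0)\frac{q_s^2}{\bar\rho_s}\Big]\ge d_s-b_s.$$

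*Then, with all sums restricted to times before $t$,*

$$\Big(\|X_t\|^2+2\sum d_s\Big)^{1/2}\le\Big(2\sum b_s+C\mu\sum\alpha_i^2\|u_i\|^2\Big)^{1/2}+\sum\|\pi_i\|.$$

*This remains true if some times are idle, meaning that $X_{i+1}=X_i+\pi_i$ and their terms are omitted.*

*Proof.* Let $X'=(\zeta',v')$ result from $X=(\zeta,v)$ by a step with gradient $g$. Expanding both seminorms with the weight at time $t$ gives

$$\|X'\|^2-\|X\|^2=-2\alpha_t\langle g,\theta(X)\rangle+\alpha_t^2\frac{1+\mu}{1-\mu}\big(\|g\|^2-\mu\|v'-v\|^2\big).$$

The kick adds at most $\epsilon\mu\alpha_t^2\|v'\|^2+(1+\epsilon^{-1})\mu\alpha_t^2\|u_t\|^2$. We have $(1-\mu)v'=g-\mu(v'-v)$. So, for a small constant $\epsilon$, the first part is absorbed by the negative term above and an additional $\sigma\alpha_t\|g\|^2/\beta$. The coefficient of $\|g\|^2$ is then at most $2(1-c_0)\alpha_t/\beta$.

Cauchy–Schwarz gives $\alpha_t\|g\|^2/\beta\le\sum_{s\sim t}h_sq_s^2/\bar\rho_s$. Passing to the weight at time $t+1$, we obtain

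$$\|X_{t+1}-\pi_t\|^2\le\|X_t\|^2-2\sum_{s\sim t}\Delta_s+C\mu\alpha_t^2\|u_t\|^2.$$

Now fix $t$. Let $\Phi_i$ be the sum of $\|X_i\|^2$, the quantities $2d_s$ before time $i$, and the quantities $2b_s$ and $C\mu\alpha^2\|u\|^2$ at times in $[i,t)$. The triangle inequality gives $\sqrt{\Phi_{i+1}}\le\sqrt{\Phi_i}+\|\pi_i\|$, also at idle times. Sum over $i<t$. ∎

The **linear response** $\mathsf L[F,u,\pi]$ is the trajectory with $q_s=x_s+F_s$. It is linear in its inputs, and by (1) it propagates them through the Jacobians $M_t$. We abbreviate $\mathsf L[F]=\mathsf L[F,0,0]$. With $\bar\rho_s=1$,

$$\Delta_s=h_s(c_0q_s^2-q_sF_s)\ge-h_sF_s^2/(4c_0).\tag{2}$$

Therefore

$$\max_t\|\mathsf L[F,u,\pi]_t\|\le C\Big(\sum h_sF_s^2+\mu\sum\alpha_t^2\|u_t\|^2\Big)^{1/2}+\sum\|\pi_t\|.\tag{3}$$

### A.2 A Single Counterfactual

Fix a stage $S$. Let $\delta_t$ be the counterfactual state minus the observed state, and put $y_s=a_s^\top\theta(\delta_t)$ for $s\sim t$. Call a data term **live** if its step is outside $S$ and $y_s\ne0$. For live terms define the curvature ratio, the remainder and the energy by

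$$\rho_s=\int_0^1\frac{\ell''(m_s+ry_s)}{\ell''(m_s)}\,dr,\qquad f_s=(\rho_s-1)y_s,\qquad E_s=h_s\rho_sy_s^2.$$

Put $\kappa_s=\max(\rho_s,1/\rho_s)$. For all other terms set $\rho_s=1$ and $f_s=0$.

Since $|\ell'''|\le\ell''$, the integrand lies between $e^{-r|y_s|}$ and $e^{r|y_s|}$. It follows that

$$\frac1{1+|y_s|}\le\rho_s\le e^{|y_s|},\qquad|f_s|\le\rho_sy_s^2.\tag{4}$$

Since $\ell''\le\frac14$, every choice $\bar\rho_s\in\{1,\rho_s\}$ satisfies the matrix condition of Lemma A.1.

At a time $t\notin S$, the difference $\delta$ takes a step with $q_s=\rho_sy_s=y_s+f_s$. With $\bar\rho_s=\rho_s$, this gives $\Delta_s=c_0h_s\rho_sy_s^2$. At a time $t\in S$,

$$\delta_{t+1}=\delta_t+\big(\alpha_tg_t+\mu(\alpha_t-\alpha_{t+1})\tilde v_t,\ v_t-v_{t+1}\big).\tag{5}$$

Velocities are geometric sums of gradients, so $\|v_t\|\le C$ and $\|\tilde v_t\|\le C(1+\max_{i\le t}\|\delta_i\|)$. Thus (5) is an idle time with a jump of size at most

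$$C\alpha_t+C(\alpha_t-\alpha_{t+1})\max_{i\le t}\|\delta_i\|.$$

We have $\sum_{t\in S}\alpha_t\le CT$ and $\sum_t(\alpha_t-\alpha_{t+1})\le8$. Lemma A.1 and the discrete Grönwall inequality now yield

$$\max_t\|\delta_t\|\le CT,\qquad\sum_{s\text{ live}}E_s\le CT^2,\qquad\|\tilde v_t\|\le C(1+T).\tag{6}$$

Equation (5) is also a step of the linear system with inputs

$$F_s=-n_s-y_s,\qquad u_t=(1-\mu)\tilde v_t,\qquad\pi_t=\big(\mu(\alpha_t-\alpha_{t+1})\tilde v_t,\ 0\big).\tag{7}$$

Let $Z^0$ be the response to these inputs at the times in $S$, with no inputs at other times. Then

$$\delta=Z^0+\mathsf L[f].$$

Define $\hat\delta$ in the same way as $Z^0$, but with $y_s$ replaced by $0$ and $\tilde v_t$ by $v_t$ in (7). These inputs inject $\xi_t-\xi_{t+1}$, written in the coordinates of time $t+1$. Hence $\hat\tau_S=-\nabla\gamma(\theta_K)^\top\theta(\hat\delta_K)$.

### A.3 All Stages Together

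For a family of trajectories $X=(X^j)_{j\le N}$, one for each stage, define

$$\mathcal N(X)=\max_t\max_{\|c\|_2=1}\Big\|\sum_jc_jX^j_t\Big\|.$$

For every $t$ and every $\|a\|\le1$,

$$\sum_j\big(a^\top\theta(X_t^j)\big)^2\le2\mathcal N(X)^2.\tag{8}$$

Because the stages are disjoint, at most one of them contributes an input (7) at any time. The following estimates control these inputs:

- By (1) and (6), $\sum_{t\in S_j}\sum_{s\sim t}h_sn_s^2\le CA$ and $\sum_{t\in S_j}\sum_{s\sim t}h_sy_s^2\le CT^3$.
- We have $\sum_{t\in S_j}\alpha_t^2\le C\min(T,T^2)$.
- The sum of $\alpha_t-\alpha_{t+1}$ over the union of all stages is at most $\alpha_{t_1}\le C\min(1,T)$, where $t_1$ is the first step of that union.

Applying (3) to unit linear combinations of the inputs gives

$$\mathcal N(\hat\delta)^2\le C(A+T),\qquad\mathcal N(Z^0)^2\le C(A+T)(1+T)^2,\tag{9}$$

and, for $T\le1$,

$$\mathcal N(Z^0-\hat\delta)^2\le C(T^3+\mu T^2).\tag{10}$$

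Part (b) follows from (8) and (9).

The remainders $f$ need a different argument, because many stages contribute at the same term. We add an index $j$ to quantities belonging to stage $j$.

**Lemma A.2.** *For sets $I_j$ of live terms and weights $w_{sj}>0$,*

$$\mathcal N\big(\mathsf L[f1_I]\big)^2\le C\Big(\max_j\sum_{s\in I_j}\frac{h_sf_{sj}^2}{w_{sj}}\Big)\Big(\max_s\sum_{j:\,s\in I_j}w_{sj}\Big).$$

*Proof.* Take a unit vector $c$. For each $s$, Cauchy–Schwarz over the indices $j$ with $s\in I_j$ gives $(\sum c_jf_{sj})^2\le(\sum c_j^2f_{sj}^2/w_{sj})(\sum w_{sj})$. Multiply by $h_s$, sum over $s$, and apply (3). ∎

Say that a set of live terms of one stage has **size at most $Y$** if $|y_s|\le Y$ on the set and its total energy is at most $Y^2$. Suppose every $I_j$ has size at most $Y$. Taking $w_{sj}=y_{sj}^2$ and using (4) and (8), we get

$$\mathcal N\big(\mathsf L[f1_I]\big)^2\le CY^2e^Y\mathcal N(\delta)^2.\tag{11}$$

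Thus the contribution of sets of small constant size can be absorbed. By (6), the set of all live terms has size at most $CT$. It remains to reduce that size.

### A.4 Restoring the Nonlinear Terms

For each stage separately, we will choose sets $\emptyset=I^0\subseteq I^1\subseteq\cdots$ of live terms. The superscript is the **level**. Live terms outside $I^k$ are **inactive** at level $k$. For live $s\sim t$, define

$$Z^k=Z^0+\mathsf L[f1_{I^k}],\qquad z_s^k=a_s^\top\theta(Z_t^k),$$

$$\omega_s^k=\frac{|z_s^k|}{\min(1,\rho_s)|y_s|},\qquad\Omega_s^k=\sum_{i<k}4^{k-i}(\omega_s^i)^2.$$

The **cost** of a set $J$ at level $k$ is $\sum_{s\in J}E_s\kappa_s/\Omega_s^k$, which is infinite if a denominator vanishes. The cost of a fixed set falls by a factor of at least four at each level. The sequence is **admissible** if, for every $k$, the set $I^k$ has cost at most one at level $k$.

**Lemma A.3.** *If every stage uses an admissible sequence, then $\mathcal N(Z^k)^2\le C^k\mathcal N(Z^0)^2$.*

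*Proof.* Apply Lemma A.2 with $w_{sj}=\sum_{i<k}4^{k-i}(z^i_{sj})^2$. By (4), $h_sf_{sj}^2/w_{sj}\le E_{sj}\kappa_{sj}/\Omega^k_{sj}$, so the first factor is at most one. Bounding the second factor by (8) gives

$$\mathcal N(Z^k)^2\le2\mathcal N(Z^0)^2+C\sum_{i<k}4^{k-i}\mathcal N(Z^i)^2.$$

The claim follows by induction, with a larger constant. ∎

Now fix one stage and one level, and drop the superscript $k$. Suppose that $Y\ge1$ and $|y_s|\le Y$ for all inactive terms. Put $\vartheta=c_0/8$. We call an inactive term

- **hidden** if $\omega_s<\vartheta$;
- **mild** if $\omega_s\ge\vartheta$ and $\kappa_s\le2Y$;
- **stiff** if $\omega_s\ge\vartheta$ and $\kappa_s>2Y$.

By (4), inactive terms have $1/\rho_s\le2Y$. So $\kappa_s>2Y$ implies $\kappa_s=\rho_s$.

**Lemma A.4.** *Let $H=\sum_{\mathrm{mild}}E_s\min(\omega_s,\kappa_s)$ and $P=\sum_{\mathrm{stiff}}E_s/|y_s|$. Then*

$$\max_t\|\delta_t-Z_t\|^2+\sum_{\mathrm{hidden}}E_s\le C(H+P^2).$$

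*Proof.* Apply Lemma A.1 to $X=\delta-Z$, which is the linear response to the inactive remainders. Here $x_s=y_s-z_s$.

Treat the stiff remainders as jumps. Their total size is at most $\sqrt2\sum_{\mathrm{stiff}}h_s|f_s|\le\sqrt2P$. Every term that is neither hidden nor mild then has $q_s=x_s$, so $\Delta_s\ge0$ with $\bar\rho_s=1$. Hidden and mild terms have $q_s=x_s+f_s=\rho_sy_s-z_s$.

For a hidden term, both $x_s/y_s$ and $q_s/(\rho_sy_s)$ lie in $[1-\vartheta,1+\vartheta]$. With $\bar\rho_s=\rho_s$,

$$\Delta_s\ge E_s\big[(1-\vartheta)^2-(1-c_0)(1+\vartheta)^2\big]\ge c_0E_s/2.$$

For a mild term there are two bounds. First, (2) and $(\rho_s-1)^2/\rho_s\le\kappa_s$ give $\Delta_s\ge-C\kappa_sE_s$ with $\bar\rho_s=1$. Second, we can obtain $\Delta_s\ge-\omega_sE_s$ as follows. If $\rho_s\le1$, take $\bar\rho_s=1$, so that

$$\Delta_s\ge h_s(\rho_sy_s-z_s)(1-\rho_s)y_s\ge-h_s|y_sz_s|=-\omega_sE_s.$$

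If $\rho_s>1$, take $\bar\rho_s=\rho_s$, so that

$$\Delta_s\ge-h_s(\rho_sy_s-z_s)z_s(1-1/\rho_s)\ge-h_s\rho_s|y_sz_s|=-\omega_sE_s.$$

Use the better of the two bounds for each mild term. ∎

### A.5 Counting the Levels

**Lemma A.5.** *Let $\epsilon\in(0,1)$ and $Y\ge1$. Suppose that a sequence is admissible up to some level, where its inactive set has size at most $Y$. It can be continued admissibly so that, within $C_\epsilon Y$ further levels, its inactive set has size at most $\epsilon Y$. The constant $C_\epsilon$ depends only on $\epsilon,\mu,\sigma,G$.*

*Proof.* We build the continuation from **moves**. A move starting at level $k$ chooses a set $J$ of inactive terms, whose cost at level $k+1$ is some finite $\Gamma$. It keeps the current set until level $k+1+\lceil\log_4(1+\Gamma)\rceil$, and adds $J$ at that level. Since costs fall by a factor of four per level, this preserves admissibility.

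Make $n=\lceil\Lambda Y\rceil$ moves, where $\Lambda\ge1$ will be chosen below. Call their starting levels $k_1<\dots<k_n$. Move $i$ adds all inactive terms with

$$\Omega_s^{k_i+1}\ge Y\kappa_s.$$

Each added term costs at most $E_s/Y$. So the costs of all the moves sum to at most $Y$, and the moves occupy at most $2n+Y$ levels.

Let $H_i$ and $P_i$ be the quantities of Lemma A.4 at level $k_i$. We bound each term's contribution to their sums.

*Terms with $\kappa_s\le2Y$.* Let $k_m$ be the last starting level at which the term is inactive. If $m>1$, it was not added in move $m-1$, so $\Omega_s^{k_{m-1}+1}<2Y^2$. Hence $\omega_s^{k_i}\le2^{-(m-i)}\sqrt2\,Y$ for $i<m$. At $i=m$, use $\kappa_s\le2Y$. The term contributes at most $4YE_s$ to $\sum_iH_i$.

*Terms with $\kappa_s=\rho_s>2Y$.* If the term is stiff at level $k_i$, then $\Omega_s^{k_{i+r}+1}\ge4^r\vartheta^2$. It is added once this reaches $Y\rho_s$, which is at most $\rho_s^2$. Since $\rho_s>2$, it is stiff at no more than $C\log\rho_s\le C|y_s|$ starting levels. It therefore contributes at most $CE_s$ to $\sum_iP_i$.

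Together these give $\sum_i(H_i/Y+P_i)\le CY^2$. Some index $i$ therefore satisfies

$$H_i+P_i^2\le CY^2/\Lambda.$$

A hidden term has $|y_s|\le2|y_s-z_s|\le2\sqrt2\max_t\|\delta_t-Z_t\|$. By Lemma A.4, the terms hidden at level $k_i$ thus form a set of size at most $CY/\sqrt\Lambda$. Choose $\Lambda$ so that this is at most $\epsilon Y$.

After the $n$ moves, make one more. It adds every remaining inactive term that was not hidden at level $k_i$. These terms have $\Omega_s\ge\vartheta^2$ and $\kappa_s\le e^Y$, so their cost is at most $Y^2e^Y/\vartheta^2$. The move takes at most $CY$ levels. Every term still inactive was hidden at level $k_i$. ∎

### A.6 Completing the Proof

Choose a constant $\epsilon\le\frac12$ so that the coefficient in (11), at $Y=\epsilon$, is at most $\frac14$.

For each stage, start with $Y=C(1+T)$. Apply Lemma A.5 with sizes $Y,\epsilon Y,\epsilon^2Y,\dots$ as long as these are at least one, and then once with size one. The numbers of levels form a geometric series, with total at most $C(1+T)$. Afterwards keep the set fixed, which preserves admissibility.

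So there is a common level $k\le C(1+T)$ at which every stage has an inactive set of size at most $\epsilon$. By (11), $\mathcal N(\delta-Z^k)\le\mathcal N(\delta)/2$. Lemma A.3 and (9) then give

$$\mathcal N(\delta)^2\le4\mathcal N(Z^k)^2\le C(A+T)e^{CT}.$$

Since $|\ell'|\le1$, we have $|\tau_{S_j}|\le|a_\star^\top\theta(\delta_K^j)|$. Part (a) follows from (8).

For (c), let $T\le1$. By (6), (10) and (11),

$$\mathcal N(\delta-\hat\delta)^2\le CT^2(A+T+\mu).$$

Taylor expansion of the test loss gives

$$|\tau_{S_j}-\hat\tau_{S_j}|\le|a_\star^\top\theta(\delta_K^j-\hat\delta_K^j)|+\big(a_\star^\top\theta(\delta_K^j)\big)^2.$$

By (6), (8) and the bound on $\mathcal N(\delta)$, the squares of the last terms sum to at most $CT^2(A+T)$. Applying (8) to the first terms proves (c). ∎

## B Proof of Theorem 4.4 and the Claims of Section 5

**The observed run.** Each step of stage $j$ adds $\frac14$ to $w_j$. The stage has area $T$ and ends with $w_j=T/4$. No coordinate ever decreases, so every checking margin is at least $T/8$. Each of the $N^2$ checking steps adds at most $\frac12e^{-T/8}$ to $w_0$. Thus $w_0\le\frac12$ at the end, and the test margin is positive.

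**Skipping stage $j$.** Block $j$ now starts with $w_j=0\le w_0$. It raises both coordinates equally, so its margin $m=(w_0+w_j)/2$ satisfies $0\le m\le w_0$. Each step increases $m$ by $1/(2+2e^m)$, and hence increases $e^m$ by at least $\frac14$. After the block,

$$w_0\ge\log(1+N/4)\ge T/16-\log4.$$

The final test margin is therefore at most $-T/64+\log2<0$. The observed log-likelihood is at least $-\log2$, and a log-likelihood never exceeds the margin. Thus $\tau_{S_j}\ge T/64-2\log2>T/128$.

**The scores.** At the end of stage $j$, the propagated sum of its updates is a multiple of $\mathbf e_j$ of norm at most $T/4$. All Jacobians are contractions, and all later ones fix $\mathbf e_j$ except those of block $j$. Each of these $N$ matrices is within $e^{-T/8}$ of the identity. So the final vector is within $\frac T4e^{-T/16}$ of a multiple of $\mathbf e_j$. The test gradient is orthogonal to $\mathbf e_j$, which gives $|\hat\tau_{S_j}|\le\frac T4e^{-T/16}$.

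**Removing the offsets.** Add one coordinate, and prepend steps whose feature is its unit vector. These drive that coordinate from zero to a value $M$ as large as we wish, leaving $w=0$. Replace every later example $(a,o)$, including the test example, by the feature vector $(a,o/M)$. It has norm at most one for large $M$.

The number of later steps does not depend on $M$, and each changes the new coordinate by $O(1/M)$. As $M\to\infty$, all margins, areas, effects and scores therefore converge to their values in the model with offsets. The bounds in Theorem 4.4 hold there with strict slack, so they hold for large $M$. ∎

**The smooth convex loss.** This loss has $\ell'=0$ on $[4,\infty)$ and $|\ell'|\ge\frac1{32}$ on $(-\infty,3]$. Also $\ell'(0)^2/\ell''(0)=1$, so areas defined through $\ell'^2/\ell''$ are as before. Take any $N$, stages of 40 steps, blocks of 200 steps, and test margin $\frac34-w_0/2$.

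The observed checking margins equal 5, so $w_0$ stays zero. If stage $j$ is skipped, the margin of block $j$ rises by at least $\frac1{64}$ per step until it exceeds 3. Then $w_0>3$, and the test margin falls below $-\frac34$.

**Unbounded area.** Take $N$ single-step stages with feature $\mathbf e_0/2$ and offsets tending to $-\infty$. In the limit, each step adds $\frac12$ to $w_0$ regardless of the others. Use the same feature for the test example, with an offset that makes its observed margin $\frac18$. Skipping any step makes that margin approach $-\frac18$.

In both examples, the offsets are removed as above.

## C Proof of Theorem 4.5

**Upper bound.** Put $Y_t=\sqrt{\eta_t}X_t$ and $r_t=\sqrt{\eta_t}(X_t\theta_t-b_t)$. For a stage $S$, the difference $\delta_t=\tilde\theta_t-\theta_t$ satisfies

$$\delta_{t+1}=\delta_t-Y_t^\top(Y_t\delta_t-F_t),\qquad F_t=(r_t+Y_t\delta_t)1_{t\in S}.\tag{12}$$

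Executed steps do not increase $\|\delta_t\|$, and a skipped step adds $Y_t^\top r_t$. Hence $\|F_t\|\le\sum_{i\in S,\,i\le t}\|r_i\|$ for $t\in S$. It follows that $\sum_t\|F_t\|^2\le\|V\|^2A$, where $V$ is the $n\times n$ lower triangular matrix of ones.

Since $\|Y_t\|\le1$, the recursion in (12) with any input $F$ satisfies

$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2-\|Y_t\delta_t\|^2+\|F_t\|^2.$$

Apply this to $\sum_jc_j\delta^j$ with $\|c\|_2=1$. The inputs have disjoint supports, so $\|\sum_jc_j\delta_K^j\|^2\le\|V\|^2A$. Thus $\sum_j\tau_{S_j}^2\le\|V\|^2A$.

Finally, $(VV^\top)^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2\frac{(2i-1)\pi}{4n+2}$ for $1\le i\le n$. This gives the stated constant.

**Optimality.** Choose unit vectors $b,c\in\mathbb R^n$ with $b^\top Vc=\|V\|$, and put $\phi_i=\sum_{k\ge i}b_k$. Use unit steps and unit features in $\mathbb R^2$, so that each Jacobian is an orthogonal projection. Take $\|a_\star\|=1$.

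We construct consecutive stages backward in time. Let $q$ be the test vector pulled back through the stages already constructed, and let $q^\perp$ be a unit normal to it. Give the preceding stage the features

$$a_i=\sin(\epsilon\phi_i)\frac q{\|q\|}+\cos(\epsilon\phi_i)\,q^\perp,\qquad i=1,\dots,n.$$

Once all features are fixed, choose the labels forward in time so that step $i$ of each stage has residual $\sqrt A\,c_i$.

The stage above has squared effect $A\|q\|^2\big(\sum_ic_i\sin(\epsilon\phi_i)\big)^2$. Pulling $q$ back through it multiplies $\|q\|^2$ by $\prod_i\cos^2(\epsilon b_i)$. As the number of stages grows, the sum of squared effects therefore tends to

$$A\,\frac{\big(\sum_ic_i\sin(\epsilon\phi_i)\big)^2}{1-\prod_i\cos^2(\epsilon b_i)}.$$

As $\epsilon\to0$, this tends to $A(b^\top Vc)^2=A\|V\|^2$. ∎
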